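\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\M}{{\mathcal M}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Hn}{{\mathbb H}_n}
\newcommand{\Xp}{{\mathbb X}^{>}}
\newcommand{\Xpp}{{\mathbb X}^{\gg}}
\newcommand{\h}{{\mathsf H}}
\newcommand{\Int}{\mathrm{Int}\,}
\newcommand{\rank}{\mathop{\mathsf{rank}}\nolimits}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A short proof of the bounds for the $X$-passivity radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear time-invariant system whose input matrix has full column rank, and an interior point $X$ of the set of positive definite solutions of its Kalman--Yakubovich--Popov inequality. The $X$-passivity radius is the norm of the smallest complex perturbation of the system that makes the matrix of this inequality singular at $X$. Beattie, Mehrmann and Van Dooren gave computable bounds that determine it up to a factor of two. We prove their theorem, in both the Frobenius and the spectral norm, with one norm inequality and one explicit eigenvector. The eigenvalue optimization theorem on which their argument rests is not needed. We also give a separate, short and self-contained proof of that theorem.
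\end{abstract}

\section{Introduction}

We study the robustness of passivity for a model $\M:=\{A,B,C,D\}$ of the form
\begin{equation}\label{system}
\begin{array}{rcl}
\dot x&=&Ax+Bu,\\
y&=&Cx+Du,
\end{array}
\end{equation}
with $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{m\times n}$, $D\in\C^{m\times m}$ and $n,m\ge1$. Passivity is certified by a positive definite solution $X$ of the \emph{Kalman--Yakubovich--Popov linear matrix inequality} (KYP-LMI), see \cite{Wil71}, and each such $X$ leads to a \emph{port-Hamiltonian} (pH) realization. To compare different choices of $X$, Beattie, Mehrmann and Van Dooren \cite{BMV} introduced the \emph{$X$-passivity radius}. Their main theorem \cite[Theorem~4]{BMV} bounds it from both sides in terms of two eigenvalues and the associated vectors. The theorem assumes $\rank B=m$ and applies at every interior point of the set of positive definite solutions, in particular at the analytic center.

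The proof in \cite{BMV} has three parts. The problem is first doubled in size and reduced to minimizing the largest eigenvalue of a matrix $M(\gamma)$ over a scaling parameter $\gamma$. This uses a theorem of Overton and Van Dooren \cite{OveV05}, for which there is earlier work of Hu and Qiu \cite{HuQ98}. A suitable choice of $\gamma$ then gives the lower bound. Finally, the upper bound comes from a rank one perturbation and a determinant reduction. The bounds are quoted in \cite{MehV20}, and the extensions to discrete-time and descriptor systems \cite{MehV20b,BenPV26} also start from the one-parameter problem. Related lower bounds appear in \cite{BanMNV19}. We know of no earlier proof of the theorem that is simpler than the one in \cite{BMV}.

We show that the doubling, the parameter, the optimization theorem and the determinants can all be omitted. Two ingredients of \cite{BMV} remain: a congruence that normalizes the KYP matrix, and the rank one perturbation. The lower bound is then submultiplicativity of the spectral norm, and the upper bound is checked on a single vector. No result of the cited papers is used in the proof.

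Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:int} shows that the KYP-LMI is strict at interior points. The main proof is in Section~\ref{sec:bounds}. The rest of Section~\ref{sec:radius} recovers the optimization theorem and the consequences for pH realizations. Section~\ref{sec:other} treats related radii, and Section~\ref{sec:ex} gives an example.

\section{Passivity and port-Hamiltonian systems}\label{sec:prelim}

We write $\Hn$ for the Hermitian $n\times n$ matrices, $V^\h$ for the conjugate transpose, and $V>0$ ($V\ge0$) for positive (semi)definiteness. Vectors carry the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ are the spectral and Frobenius norms. For $X\in\Hn$ let
\[
W(X):=\begin{bmatrix}-XA-A^\h X& C^\h-XB\\ C-B^\h X& D+D^\h\end{bmatrix},
\]
and consider the solution sets
\begin{align*}
\Xp&:=\{X\in\Hn \mid X>0,\ W(X)\ge0\},\\
\Xpp&:=\{X\in\Hn \mid X>0,\ W(X)>0\}.
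\end{align*}
If $X\in\Xp$, then $\frac{d}{dt}\,\frac12x^\h Xx\le \mathrm{Re}\,(y^\h u)$ along the solutions of \eqref{system}, so $\M$ is \emph{passive}. Trajectories do not appear again, and we reuse the letters $u$ and $y$ for vectors. Minimality of $\M$ is not required.

Given $X=T^\h T\in\Xp$ with $T\in\C^{n\times n}$, the model
\[
\M_T:=\{A_T,B_T,C_T,D\}:=\{TAT^{-1},TB,CT^{-1},D\}
\]
has the same transfer function as $\M$. With $\hat T:=\mathrm{diag}(T,I_m)$, its KYP matrix at the identity is
\begin{equation}\label{ph}
W_T(I)=\hat T^{-\h}W(X)\hat T^{-1}
=2\begin{bmatrix}R&K\\ K^\h&\frac12(D+D^\h)\end{bmatrix}\ge0,
\end{equation}
where $R:=-\frac12(A_T+A_T^\h)$ and $K:=\frac12(C_T^\h-B_T)$. This inequality says that $\M_T$ is a pH realization with energy $\frac12\|x\|^2$.

\section{The interior of the solution set $\Xp$}\label{sec:int}

The bounds are stated for $X$ in the interior $\Int\Xp$ of $\Xp$ in $\Hn$, and they involve $W(X)^{-1/2}$. This matrix exists by \cite[Theorem~2]{BMV}. For completeness we include a condensed version of the argument given there.

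\begin{lemma}\label{lem:int}
If $\rank B=m$, then $\Int\Xp=\Xpp$.
\end{lemma}
\begin{proof}
The set $\Xpp$ is open, so it lies in $\Int\Xp$. Conversely, let $X\in\Int\Xp$ and $W(X)z=0$, where $z$ has blocks $z_1\in\C^n$ and $z_2\in\C^m$. For small $E\in\Hn$, the matrices $W(X\pm E)$ are positive semidefinite with sum $2W(X)$, so both annihilate $z$. Hence
\[
(EA+A^\h E)z_1+EBz_2=0,\qquad B^\h Ez_1=0.
\]
These equations are complex linear in $E$, so they hold for all $E\in\C^{n\times n}$. Taking $E=bz_1^\h$, with $b$ a column of $B$, gives $z_1=0$. Taking $E=I$ then gives $Bz_2=0$. Thus $z=0$.
\end{proof}

\section{The passivity radius}\label{sec:radius}

Let $\rank B=m$, fix $X\in\Int\Xp$, and perturb the coefficients of $\M$ by $\Delta_A,\Delta_B,\Delta_C,\Delta_D$. Put
\[
\hat W:=W(X)>0,\qquad
\hat X:=\begin{bmatrix}X&0\\0&I_m\end{bmatrix},\qquad
\Delta:=\begin{bmatrix}-\Delta_A&-\Delta_B\\ \Delta_C&\Delta_D\end{bmatrix}.
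\]
The signs in $\Delta$ affect neither of its two norms. The KYP matrix of the perturbed model at $X$ is
\[
W_\Delta:=\hat W+\hat X\Delta+\Delta^\h\hat X,
\]
and the \emph{$X$-passivity radius} is
\[
\rho_\M(X):=\inf\{\|\Delta\| \mid \Delta\in\C^{(n+m)\times(n+m)},\ W_\Delta\mbox{ is singular}\}.
\]
The norm in \cite{BMV} is $\|\cdot\|_F$. All statements below hold for $\|\cdot\|_2$ as well, because we prove the lower bounds for $\|\Delta\|_2\le\|\Delta\|_F$ and the upper bounds with matrices of rank one.

If $\|\Delta\|<\rho_\M(X)$, then $W_{t\Delta}$ is nonsingular for $0\le t\le1$, so $W_\Delta>0$. Thus $\rho_\M(X)$ is a lower bound for the \emph{passivity radius} $\rho_\M$, the distance from $\M$ to the non-passive models.

\subsection{Bounds for the $X$-passivity radius}\label{sec:bounds}

Define $\alpha,\beta>0$ by $\alpha^2:=\lambda_{\min}(\hat W)$ and $\beta^2:=\lambda_{\min}(\hat X^{-1}\hat W\hat X^{-1})$. Equivalently,
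\begin{equation}\label{norms}
\|\hat W^{-1/2}\|_2=1/\alpha,\qquad \|\hat W^{-1/2}\hat X\|_2=1/\beta.
\end{equation}
Hence there are unit vectors $u,v,w$ with
\begin{equation}\label{uvw}
\hat W^{-1/2}u=u/\alpha,\qquad \hat W^{-1/2}\hat Xv=w/\beta.
\end{equation}

\begin{theorem}[{\cite[Theorem~4]{BMV}}]\label{thm:main}
Let $\rank B=m$ and $X\in\Int\Xp$. For all unit vectors $u,v,w$ satisfying \eqref{uvw},
\[
\frac{\alpha\beta}{2}\ \le\ \rho_\M(X)\ \le\ \frac{\alpha\beta}{1+|u^\h w|}.
\]
In particular, $\rho_\M(X)=\alpha\beta/2$ when $u$ and $w$ are linearly dependent.
\end{theorem}
\begin{proof}
Put $Y:=\hat W^{-1/2}\hat X\,\Delta\,\hat W^{-1/2}$. Then $W_\Delta=\hat W^{1/2}(I+Y+Y^\h)\hat W^{1/2}$ is singular exactly when $-1$ is an eigenvalue of $Y+Y^\h$. In that case \eqref{norms} gives
\[
1\le 2\|Y\|_2\le\frac{2\|\Delta\|_2}{\alpha\beta},
\]
which is the lower bound.

For the upper bound, multiply $v$ and $w$ by a common scalar of modulus one so that $c:=u^\h w\ge0$, and take $\Delta:=-\frac{\alpha\beta}{1+c}\,vu^\h$. By \eqref{uvw}, $Y=-wu^\h/(1+c)$, so
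\[
(Y+Y^\h)(u+w)=-(w+u)\ne0.
\]
Thus $W_\Delta$ is singular, and $\|\Delta\|=\alpha\beta/(1+c)$. If $u$ and $w$ are linearly dependent, then $c=1$ and the two bounds agree.
\end{proof}

\subsection{An exact formula}\label{sec:exact}

Although Theorem~\ref{thm:main} no longer depends on it, the one-parameter formula is useful for computing $\rho_\M(X)$. For $\gamma>0$ let
\[
L(\gamma):=\begin{bmatrix}\gamma\hat X\\ \gamma^{-1}I_{n+m}\end{bmatrix},\qquad
M(\gamma):=L(\gamma)\hat W^{-1}L(\gamma)^\h .
\]
If one starts by minimizing $\lambda_{\max}(M(\gamma))$, one must then find an eigenvector whose two blocks have equal norm, at a point where the eigenvalue may be multiple and not differentiable. We proceed in the opposite order: we minimize a smooth quotient, and read off both $\gamma$ and the eigenvector from a minimizer.

\begin{theorem}[{cf.\ \cite{OveV05} and \cite[Theorem~3]{BMV}}]\label{thm:exact}
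Let $\rank B=m$ and $X\in\Int\Xp$. The function $\lambda_{\max}(M(\gamma))$ is convex on $(0,\infty)$ and has a unique minimizer $\underline\gamma$, so it is unimodal. Its minimum $\underline\lambda$ satisfies
\begin{equation}\label{quot}
\rho_\M(X)=\frac1{\underline\lambda}=\min_{y\ne0}\frac{y^\h\hat Wy}{2\|y\|\,\|\hat Xy\|}.
\end{equation}
The matrix $M(\underline\gamma)$ has an eigenvector $\left[\begin{smallmatrix}p\\ q\end{smallmatrix}\right]$ for $\underline\lambda$ with $\|p\|^2=\|q\|^2=\frac12$. For every such eigenvector, $\Delta=-2pq^\h/\underline\lambda$ is a perturbation of minimal norm that makes $W_\Delta$ singular.
\end{theorem}
\begin{proof}
The quotient in \eqref{quot} is continuous and invariant under scaling of $y$, so it attains its minimum $r>0$ at some $z\neq0$. If $W_\Delta y=0$ with $y\ne0$, then
\[
y^\h\hat Wy=-2\,\mathrm{Re}\,(y^\h\hat X\Delta y)\le2\|\Delta\|_2\|y\|\,\|\hat Xy\|.
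\]
Hence $\rho_\M(X)\ge r$.

Set $g:=(\|z\|/\|\hat Xz\|)^{1/2}$, $L:=L(g)$, $N:=\hat W-rL^\h L$ and $d(y):=g\|\hat Xy\|-\|y\|/g$. The definitions of $r$ and $g$ give
\begin{equation}\label{square}
y^\h Ny\ge-r\,d(y)^2\quad\mbox{for all }y,\qquad z^\h Nz=0,\qquad d(z)=0.
\end{equation}
We claim that $N\ge0$. Let $h\in\C^{n+m}$. The function $d$ is smooth near $z$, and its derivative at $z$ in the direction $\zeta h$ is a real linear function of $\zeta\in\C$ with real values. It therefore vanishes for some $|\zeta|=1$, and for this $\zeta$ we have $d(z\pm t\zeta h)=O(t^2)$ for real $t\to0$. Adding the inequalities \eqref{square} for $y=z\pm t\zeta h$ yields $2t^2h^\h Nh\ge-O(t^4)$. So $N\ge0$, and then $z^\h Nz=0$ forces $Nz=0$.

Next,
\[
\lambda_{\max}(M(\gamma))=\|L(\gamma)\hat W^{-1/2}\|_2^2
=\max_{y\ne0}\frac{\gamma^2\|\hat Xy\|^2+\gamma^{-2}\|y\|^2}{y^\h\hat Wy}
\]
is a maximum of convex functions of $\gamma$. At $\gamma=g$ it is at most $1/r$, because $N\ge0$. The choice $y=z$ shows that it is always at least $(\gamma^2/g^2+g^2/\gamma^2)/(2r)$. Hence $\underline\gamma=g$ is the unique minimizer, and $\underline\lambda=1/r$. From $Nz=0$ we get $M(g)Lz=Lz/r$, and the blocks of $Lz$ have equal norm since $d(z)=0$. Normalizing $Lz$ gives an eigenvector of the required form.

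For any such eigenvector put $y:=r\hat W^{-1}(g\hat Xp+q/g)$. The eigenvalue equation says that $g\hat Xy=p$ and $y/g=q$, so $y\neq0$. For $\Delta=-2rpq^\h$ we obtain
\[
W_\Delta y=r(g\hat Xp+q/g)-rg\hat Xp-rq/g=0.
\]
Since $\|\Delta\|=r$, this perturbation is minimal and $\rho_\M(X)=r$.
\end{proof}

\begin{remark}{\rm
Eliminating $\Delta$ by the Cauchy--Schwarz inequality is the familiar first step towards Petersen's lemma \cite{Pet87}, and $N\ge0$ is a complex instance of the nonstrict form of that lemma, see \cite{KhlS08,BisPT21}. That form is often derived from the S-procedure. Here a second order optimality argument takes its place, made short by the free phase $\zeta$.
}\end{remark}

\begin{remark}{\rm
The minimal perturbation is printed without the minus sign in \cite[Theorem~3]{BMV}. The sign is needed: for $X=I$ we have $p=q$, and the opposite sign adds a positive semidefinite matrix to $\hat W$.
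}\end{remark}

\subsection{Port-Hamiltonian realizations}

The known consequences for pH realizations follow at once. The equalities below are the first assertion of \cite[Corollary~3]{BMV}, with the factor $\frac12$ as in \cite[Corollary~3.6]{MehV20}. The inequality is \cite[Theorem~3.7]{MehV20}.

\begin{corollary}\label{cor:ph}
Let $\rank B=m$ and $X=T^\h T\in\Int\Xp$ with $T\in\C^{n\times n}$. Then
\[
\rho_{\M_T}(I)=\tfrac12\lambda_{\min}(W_T(I))
=\lambda_{\min}\begin{bmatrix}R&K\\ K^\h&\frac12(D+D^\h)\end{bmatrix}\ \ge\ \rho_\M(X).
\]
\end{corollary}
\begin{proof}
By \eqref{ph}, $W_T(I)>0$, so Theorem~\ref{thm:main} applies to $\M_T$ at $I$. There $\alpha=\beta$ and we may take $u=v=w$, which gives the equalities. By \eqref{ph} again, their common value is $\min_{y\ne0}y^\h\hat Wy/(2y^\h\hat Xy)$. Now use $y^\h\hat Xy\le\|y\|\,\|\hat Xy\|$ and \eqref{quot}.
\end{proof}

\section{Other radii}\label{sec:other}

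The proof of Theorem~\ref{thm:main} does not use the block structure of $\hat W$ and $\hat X$. If $X>0$ and $V:=-XA-A^\h X>0$, we may replace $\hat W,\hat X,\Delta$ by $V,X,-\Delta_A$. This gives the bounds for the $X$-stability radius in \cite[Section~5.1]{BMV}.

More generally, consider $\hat W+F^\h\Delta G+G^\h\Delta^\h F$ with $\hat W>0$ and nonzero, possibly rectangular, matrices $F$ and $G$. This form arises for discrete-time and descriptor models with the coefficient $E$ held fixed \cite[Section~3]{BenPV26}. Let $1/\alpha$ and $1/\beta$ be the spectral norms of $\hat W^{-1/2}G^\h$ and $\hat W^{-1/2}F^\h$, and choose unit vectors with $\hat W^{-1/2}G^\h\tilde u=u/\alpha$ and $\hat W^{-1/2}F^\h v=w/\beta$. The same proof, with $Y:=\hat W^{-1/2}F^\h\Delta G\hat W^{-1/2}$ and with $v\tilde u^\h$ in place of $vu^\h$, gives the same two bounds for the smallest $\Delta$ that makes this matrix singular.

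\section{An example}\label{sec:ex}

Take $n=m=1$ and $\M=\{-1,2,1,1\}$, so that
\[
W(X)=\begin{bmatrix}2X&1-2X\\1-2X&2\end{bmatrix},\qquad \det W(X)=3-4(X-1)^2.
\]
At $X=\frac12$ we have $\hat W=\mathrm{diag}(1,2)$, $\alpha=1$, $\beta=\sqrt2$ and $u^\h w=0$. Theorem~\ref{thm:main} gives $1/\sqrt2\le\rho_\M(\frac12)\le\sqrt2$. For a unit vector $y$ with $|y_1|^2=s$, the quotient in \eqref{quot} equals $(2-s)/\sqrt{4-3s}$. It is smallest at $s=\frac23$, so $\rho_\M(\frac12)=2\sqrt2/3$.

The \emph{analytic center}, which maximizes $\det W(X)$ over $\Xp$, is $X=1$, and Corollary~\ref{cor:ph} gives $\rho_\M(1)=\frac12$. Hence $\rho_\M(1)<\rho_\M(\frac12)\le\rho_\M$. The last assertion of \cite[Corollary~3]{BMV}, that $\rho_\M(I)=\rho_\M$ whenever $I$ is the analytic center, therefore fails in general. That assertion is not part of \cite[Theorem~4]{BMV}. For the construction of optimally robust realizations see \cite{MehV20}.

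\section{Conclusion}

At a strict positive definite solution of the KYP-LMI, the $X$-passivity radius is the norm of the smallest $\Delta$ for which $Y+Y^\h$ has the eigenvalue $-1$. The lower bound of \cite{BMV} is then an estimate of $\|Y\|_2$, and the upper bound is witnessed by the eigenvector $u+w$. Optimization enters only when the exact value is wanted, and there it suffices to minimize the quotient in \eqref{quot}.

\end{document}
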